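# Linear RNN Scaling Laws: A Short Proof by Two Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem gives matching upper and lower scaling laws for the approximation error, bias, and variance of an $M$-dimensional sketched linear recurrent student, trained for a horizon $R$ on $N$ trajectories of length $P$. We give a short proof of the whole theorem from two comparisons. First, a quadratic form of a trajectory has the same variance, up to constants, as the same form of independent tokens. Second, gradient descent can be compared with one explicit matrix that fits the leading teacher modes. The only concentration tools are the singular-value bound for Gaussian matrices, a chi-square tail bound, and a net. The argument also removes the theorem's additive remainder and a factor $R$ from its sample conditions.

## 1 Introduction

Sketched linear models are among the few settings in which neural scaling laws can be proved (Lin et al., 2024; 2025). Anonymous (2026), which we call the *source paper*, extends this theory to next-token prediction on dependent, nonstationary trajectories. Its Theorem 3.1 determines the order of each risk component in two regimes, according to whether the innovations or the initial state have the heavier spectral tail.

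The original proof rests on fourteen auxiliary lemmas. It handles temporal dependence by a martingale–coboundary decomposition and a coercivity inequality. It handles the sketch through Woodbury identities and the full spectra of two random matrices. Its bias lower bound is a perturbation argument that needs the empirical covariance to relative accuracy $R^{-1/2}$. None of these steps appears below.

We make three contributions.

1. **Reduction to independent tokens.** One covariance comparison gives the design spectrum, the effective sample size, and both bounds on the score covariance.
2. **One argument for approximation and bias.** One trial matrix gives both upper bounds. Both lower bounds come from the fact that a matrix of small Frobenius norm cannot fit many teacher modes.
3. **Constant covariance accuracy.** The empirical covariance is needed only within a factor of two, which weakens the sample conditions.

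**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha,\theta,r,\rho,c_{\rm s}$ and the implied constants in Section 2.2. Between positive semidefinite matrices they refer to the Loewner order. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mu_j(\cdot)$ for the $j$-th largest eigenvalue. For $W\succeq0$, set $\langle D,E\rangle_W=\operatorname{Tr}(DWE^\top)$ and $\|D\|_W^2=\langle D,D\rangle_W$.

## 2 Preliminary

### 2.1 Problem Setup

The model and assumptions are those of the source paper.

**Teacher and sketch.** The data are $N$ independent trajectories in $\mathbb R^d$,
$$x_{i,p+1}=A_*x_{i,p}+\xi_{i,p+1},\qquad 0\le p<P,\quad P\ge2,$$
where all $x_{i,0}\sim\mathcal N(0,\Sigma_0)$ and $\xi_{i,p}\sim\mathcal N(0,\Sigma_\xi)$ are independent. The student sees $u_{i,p}=Sx_{i,p}$. The sketch $S\in\mathbb R^{M\times d}$ is independent of the data and has i.i.d. $\mathcal N(0,1/M)$ entries. We require $d\ge C_{\rm amb}M$ for a sufficiently large constant $C_{\rm amb}$. All expectations are conditional on $S$.

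**Regression.** The population loss is $\mathcal L_M(B)=\frac1{2P}\sum_{p<P}\mathbb E\|u_{i,p+1}-Bu_{i,p}\|^2$. Define
$$H=\frac1P\sum_{p<P}\operatorname{Cov}(x_{i,p}),\qquad G=SHS^\top,\qquad C=SA_*HS^\top,\qquad B_*=CG^{-1},$$
$$\widehat G=\frac1{NP}\sum_{i}\sum_{p<P}u_{i,p}u_{i,p}^\top,\qquad \widehat C=\frac1{NP}\sum_i\sum_{p<P}u_{i,p+1}u_{i,p}^\top,\qquad \widehat E=\widehat C-B_*\widehat G.$$
Then $\mathbb E\widehat G=G$ and $\mathbb E\widehat C=C$, so the score $\widehat E$ has mean zero.

**Safeguarded WSD gradient descent.** Let $1\le L_{\rm w}<L_{\rm s}<L$, with $L_{\rm s}-L_{\rm w}\ge c_{\rm s}L$ and $L-L_{\rm s}\ge c_{\rm d}L$ for fixed $c_{\rm s},c_{\rm d}>0$. The warmup–stable–decay step $\gamma_t$ equals $\gamma t/L_{\rm w}$ up to time $L_{\rm w}$, then $\gamma$ up to time $L_{\rm s}$, and then $\gamma L^{-(t-L_{\rm s})/(L-L_{\rm s})}$. The iterates are
$$B_0=0,\qquad B_t=B_{t-1}-\bar\gamma_t(B_{t-1}\widehat G-\widehat C),\qquad \bar\gamma_t=\gamma_t\min\Big\{1,\frac1{2\gamma\|\widehat G\|}\Big\}.$$
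The horizon is $R=\gamma L$.

### 2.2 Standing Assumptions

**Assumption 1 (Teacher).** $A_*$ is symmetric, with eigenvalues $0<a_j\le\rho<1$ and $a_j\asymp j^{-r}$, where $0<2r<1$.

**Assumption 2 (Covariances).** In the same eigenbasis, $\Sigma_\xi$ and $\Sigma_0$ are diagonal, with $j$-th entries of order $j^{-\alpha}$ and $j^{-\theta}$. Here $\alpha,\theta>1$ and $\theta\ge\alpha-2r$. Put $\beta_\alpha=\alpha+2r$ and $\beta_\theta=\theta+2r$.

**Assumption 3 (Steps).** $R\gtrsim1$, and $0<\gamma\le c_\gamma$ for a sufficiently small constant $c_\gamma$.

## 3 Main result

Gradient descent acts through the two polynomials
$$\psi(\mu)=\prod_{t=1}^L(1-\bar\gamma_t\mu),\qquad g(\mu)=\sum_{t=1}^L\bar\gamma_t\prod_{q=t+1}^L(1-\bar\gamma_q\mu)=\frac{1-\psi(\mu)}{\mu}.$$

**Proposition 3.1 (Risk decomposition of the source paper).** We have
$$\mathbb E\mathcal L_M(B_L)=\tfrac12\operatorname{Tr}(S\Sigma_\xi S^\top)+\mathrm{Approx}+\mathrm{Bias}+\mathrm{Var}+\mathrm{Cross},$$
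where
$$\mathrm{Approx}=\tfrac12\min_B\|(BS-SA_*)H^{1/2}\|_F^2,\qquad \mathrm{Bias}=\tfrac12\mathbb E\|B_*\psi(\widehat G)\|_G^2,$$
$$\mathrm{Var}=\tfrac12\mathbb E\|\widehat Eg(\widehat G)\|_G^2,\qquad \mathrm{Cross}=-\mathbb E\langle B_*\psi(\widehat G),\widehat Eg(\widehat G)\rangle_G.$$

Both regimes are described by
$$h(x)=x^{-\alpha}+P^{-1}x^{-\theta},\qquad \phi(x)=x^{1-2r}h(x),\qquad \kappa=\max\{R^{1/\alpha},(R/P)^{1/\theta}\}.$$

**Theorem 3.1 (Two-regime scaling law).** *Let Assumptions 1–3 hold. Put $n=NP$ if $\theta\ge\alpha$, and $n=N$ otherwise. Suppose that*
$$Rh(M)\le c_{\rm unsat},\qquad n\ge C_0M,$$
*for a sufficiently small constant $c_{\rm unsat}$ and a sufficiently large constant $C_0$. With probability at least $1-e^{-\Omega(M)}$ over $S$,*
$$\mathrm{Approx}\asymp\phi(M),\qquad \mathrm{Bias}\asymp\phi(\kappa),\qquad \mathrm{Var}\asymp\frac{\min\{M,\kappa\}}{NP},\qquad |\mathrm{Cross}|\le2\sqrt{\mathrm{Bias}\cdot\mathrm{Var}}.$$

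*In **Regime I** ($\theta\ge\alpha$), this reads*
$$\mathrm{Approx}\asymp M^{1-\beta_\alpha},\qquad \mathrm{Bias}\asymp R^{(1-\beta_\alpha)/\alpha},\qquad \mathrm{Var}\asymp\frac{\min\{M,R^{1/\alpha}\}}{NP}.$$

*In **Regime II** ($\alpha-2r\le\theta<\alpha$), with $P_M=M^{\alpha-\theta}$ and $P_R=R^{(\alpha-\theta)/\alpha}$, it reads*
$$\mathrm{Approx}\asymp\begin{cases}P^{-1}M^{1-\beta_\theta},&P\lesssim P_M,\\ M^{1-\beta_\alpha},&P\gtrsim P_M,\end{cases}\qquad \mathrm{Bias}\asymp\begin{cases}P^{-1}(R/P)^{(1-\beta_\theta)/\theta},&P\lesssim P_R,\\ R^{(1-\beta_\alpha)/\alpha},&P\gtrsim P_R,\end{cases}$$
$$\mathrm{Var}\asymp\frac1{NP}\begin{cases}\min\{M,(R/P)^{1/\theta}\},&P\lesssim P_R,\\ \min\{M,R^{1/\alpha}\},&P\gtrsim P_R.\end{cases}$$

This contains Theorem 3.1 of the source paper. The two statements differ in three places.

- The source paper assumes $NP\gtrsim C_\rho RM$, with $C_\rho=(1+\rho)/(1-\rho)$, and also $N\gtrsim RM$ in Regime II. The constants there are sufficiently large, as its covariance event requires. Since $R\gtrsim1$, these conditions imply ours.
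- It allows an additive error $\mathcal O((M+R^2)e^{-cM/2})$ in Bias, Var, and Cross. We do not need it.
- It displays a factor $C_\rho$ in the variance rate. Implied constants depend on $\rho$ in both papers (see its Theorems D.1 and D.2), so we absorb this factor.

**Proof sketch.** The matrix that fits the first $\ell$ teacher modes has squared Frobenius norm $\mathcal O(\ell^{1-2r})$ and error $\mathcal O(\phi(\ell))$. Taking $\ell\asymp M$ bounds the approximation error. Taking $\ell\asymp\kappa$ bounds the bias, and also bounds the norm of the noiseless iterate. That norm is too small to fit a large multiple of $\kappa$ modes, which gives the bias lower bound. For the variance, we replace each trajectory by independent tokens. The terms of the score become uncorrelated, and adding their variances gives $\mathbb E\widehat E^\top\widehat E\asymp G/(NP)$. Appendices A–E contain the full proof.

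### 3.1 Interpretations

**The condition on the exponents.** The inequality $\theta\ge\alpha-2r$ is used once, in Lemma E.1. It makes the covariance of a whole trajectory comparable to a block-diagonal matrix. After that lemma, no lagged covariance has to be estimated.

**Where the proof is shorter.** In the middle column, lemma numbers are those of the source paper.

| Step | Source paper | This paper |
|---|---|---|
| Score covariance | Backward recursion, martingale decomposition, coercivity (E.3–E.5) | Variance of a sum of uncorrelated terms |
| Approximation and bias upper bounds, norm of $B_*$ | Three Woodbury arguments (B.1, E.5, E.12) | One trial matrix |
| Bias lower bound | Spectra of $G$ and $C$, Ky Fan's principle, perturbation (E.11, E.14) | The upper bound and a triangle inequality |
| Variance filter | Weighted similarity transform (E.13) | The identity $X(X+\lambda I)^{-2}=(X+2\lambda I+\lambda^2X^{-1})^{-1}$ |

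## 4 Related work

**Sketched scaling laws.** The model, the decomposition, and the rates are due to Anonymous (2026), building on Lin et al. (2024; 2025). We keep three devices from the source paper's proof: two separated blocks of columns for the approximation lower bound, a net for the covariance event, and a fourth moment for its complement. Chen et al. (2026) study the same training model under stationary evaluation, which changes the Regime II rates. Their theorem has a different sample condition, allows general step sizes, and has no additive remainder. As outlined in their main text, their proof passes from population to empirical filters by noncommutative perturbation bounds.

**Dependent Gaussian data.** Basu & Michailidis (2015) bound the stacked covariance of a stationary process through its spectral density and deduce deviation inequalities. Lemma E.1 is a whitened, nonstationary version of that idea. We combine it with the standard formula for the variance of a Gaussian quadratic form, which transfers lower bounds as well as upper bounds.

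**Comparison with ridge regression.** Early-stopped gradient descent is compared with ridge regression by Ali et al. (2019) and Wu et al. (2025). Trading approximation error against the norm of a trial function is classical (Smale & Zhou, 2003). The pseudoinverse of the leading block of a sketch is a standard tool in randomized linear algebra (Halko et al., 2011).

## 5 Conclusion

The two-regime law follows from comparing a trajectory with independent tokens and comparing gradient descent with an explicit matrix. The two regimes share one proof, and differ only in the effective sample size and the final evaluation of $\phi$ and $\kappa$. The first comparison uses Gaussianity, so other innovation laws would need a further argument.

---

# Supplementary Material

## A Preliminaries

### A.1 Conventions and identities

By rotation invariance of $S$, we may take $A_*,\Sigma_0,\Sigma_\xi$ diagonal. Then $H=\operatorname{diag}(h_j)$, and Lemma E.1 shows that $h_j\asymp h(j)$. Let $s_j$ be the columns of $S$, and let $S_{\le\ell}$ and $S_J$ denote column submatrices. Put
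$$G_{>\ell}=\sum_{j>\ell}h_js_js_j^\top,\qquad \Omega_0=S\Sigma_0S^\top,\qquad \Omega_\xi=S\Sigma_\xi S^\top,$$
$$m=\lfloor M/4\rfloor,\qquad k=\lceil\kappa\rceil,\qquad \lambda=1/R.$$

Let $\nu=\min\{\alpha,\theta\}>1$ and $\bar\nu=\max\{\alpha,\theta\}$. For $x>0$ and $t\ge1$,
$$t^{-\bar\nu}\le\frac{h(tx)}{h(x)}\le t^{-\nu},\qquad t^{-\bar\nu}\le\frac{\phi(tx)}{\phi(x)}\le t^{-2r}.\tag{1}$$
The definition of $\kappa$ gives $\lambda\le h(\kappa)\le2\lambda$, so $h(M)\le c_{\rm unsat}h(\kappa)$. Together with $R\gtrsim1$, $c_{\rm unsat}\le1$, and (1), this yields
$$k\asymp\kappa,\qquad h(k)\asymp\lambda,\qquad k/M\lesssim c_{\rm unsat}^{1/\bar\nu},\qquad R\le M^\alpha.\tag{2}$$
Taking $c_{\rm unsat}$ small, we may therefore assume that $k\le m$ and that $M$ exceeds any fixed constant.

Finally, define
$$\mathcal F(B)=\|(BS-SA_*)H^{1/2}\|_F^2=\sum_jh_j\|Bs_j-a_js_j\|^2.$$
Almost surely $G\succ0$, and completing the square gives
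$$\mathcal F(B)=2\,\mathrm{Approx}+\|B-B_*\|_G^2.\tag{3}$$

In Appendices B–D, the sketch is fixed in the event of Lemma E.2. Appendix E does not depend on Appendices B–D and can be read first.

### A.2 Proof of Proposition 3.1

We have $u_{i,p+1}-Bu_{i,p}=(SA_*-BS)x_{i,p}+S\xi_{i,p+1}$, and the two terms are independent and centered. Hence $2\mathcal L_M(B)=\operatorname{Tr}\Omega_\xi+\mathcal F(B)$. The recursion
$$B_t-B_*=(B_{t-1}-B_*)(I-\bar\gamma_t\widehat G)+\bar\gamma_t\widehat E$$
gives $B_L-B_*=-B_*\psi(\widehat G)+\widehat Eg(\widehat G)$. Substitute this into (3), expand, and take expectations. ∎

### A.3 Proof of Theorem 3.1

Theorems B.1, C.1, and D.1 give the three general rates, because $k\asymp\kappa\le M$. The bound on Cross is the Cauchy–Schwarz inequality.

For the explicit forms, note that
$$\phi(M)=M^{1-\beta_\alpha}+P^{-1}M^{1-\beta_\theta},\qquad \phi(\kappa)\asymp\kappa^{1-2r}/R.$$
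If $\theta\ge\alpha$, the first term of $\phi(M)$ is the larger, and $\kappa\asymp R^{1/\alpha}$ since $R\gtrsim1$. If $\theta<\alpha$, the second term is the larger exactly when $P\le P_M$, and $(R/P)^{1/\theta}\ge R^{1/\alpha}$ exactly when $P\le P_R$. Substitution gives every displayed case. ∎

## B Approximation error

### B.1 Upper bound

**Lemma B.1 (Trial matrix).** *For $1\le\ell\le m$, there is a matrix $D_\ell$ with $D_\ell s_j=a_js_j$ for $j\le\ell$ and*
$$\|D_\ell\|\lesssim1,\qquad \|D_\ell\|_F^2\lesssim\ell^{1-2r},\qquad \mathcal F(D_\ell)\lesssim\phi(\ell).$$

*Proof.* Take $D_\ell=S_{\le\ell}\operatorname{diag}(a_1,\dots,a_\ell)S_{\le\ell}^+$, where $+$ denotes the pseudoinverse. By Lemma E.2(a), $S_{\le\ell}^+S_{\le\ell}=I$ and both outer factors have bounded norm. Since $\sum_{j\le\ell}a_j^2\asymp\ell^{1-2r}$, this proves all claims but the last. Only indices $j>\ell$ contribute to $\mathcal F(D_\ell)$, so Lemma E.2(c) gives
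$$\mathcal F(D_\ell)\le2\|D_\ell\|_F^2\|G_{>\ell}\|+2\Big(\max_{j>\ell}a_j^2\Big)\operatorname{Tr}G_{>\ell}\lesssim\ell^{1-2r}h(\ell).\qquad∎$$

### B.2 Lower bound

**Lemma B.2 (Fitting many modes requires a large norm).** *For every $B$ and every $1\le\ell\le m$,*
$$\ell^{1-2r}\lesssim\|B\|_F^2+\mathcal F(B)/h(\ell).$$

*Proof.* By Lemma E.2(a), $\|s_j\|\ge1/4$ for $j\le\ell$. Hence
$$\ell^{1-2r}\lesssim\sum_{j\le\ell}\|a_js_j\|^2\le2\|BS_{\le\ell}\|_F^2+2\sum_{j\le\ell}\|Bs_j-a_js_j\|^2.$$
Now use $\|S_{\le\ell}\|\le3$ and $h_j\gtrsim h(\ell)$ for $j\le\ell$. ∎

**Theorem B.1.** $\mathrm{Approx}\asymp\phi(M)$.

*Proof.* Lemma B.1 with $\ell=m$ gives the upper bound. For the lower bound, use the block $J=\{KM+1,\dots,(K+4)M\}$ of Lemma E.2(b). For every $B$,
$$\tfrac14\|B\|_F^2\le\|BS_J\|_F^2\le2\sum_{j\in J}\|a_js_j\|^2+2\sum_{j\in J}\|Bs_j-a_js_j\|^2.$$
The first sum is $\mathcal O((KM)^{-2r}M)$, since $\|S_J\|_F^2\le16M$. The second is $\mathcal O(\mathcal F(B)/h((K+4)M))$. Inserting this into Lemma B.2 with $\ell=m$ gives
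$$M^{1-2r}\le C_1\Big(K^{-2r}M^{1-2r}+\frac{\mathcal F(B)}{h((K+4)M)}\Big),$$
where $C_1$ does not depend on $K$. Fix an integer $K$ with $C_1K^{-2r}\le1/2$, and set $C_{\rm amb}=K+4$. Then (1) gives $\mathcal F(B)\gtrsim\phi(M)$ for every $B$. ∎

### B.3 The population predictor

**Lemma B.3.** $\|B_*\|\lesssim1$.

*Proof.* Since $D_m$ fits the first $m$ columns,
$$(B_*-D_m)G=C-D_mG=\sum_{j>m}a_jh_js_js_j^\top-D_mG_{>m}.$$
The right side has norm at most $(1+\|D_m\|)\|G_{>m}\|\lesssim h(M)$. With $K$ fixed, we also have $G\gtrsim h(M)S_JS_J^\top\gtrsim h(M)I$. Thus $\|B_*-D_m\|\lesssim1$, and $\|D_m\|\lesssim1$ finishes the proof. ∎

## C Bias bound

Let $\mathcal E=\{\frac12G\preceq\widehat G\preceq\frac32G\}$. Define the noiseless iterate and its error by
$$\widetilde B=B_*(I-\psi(\widehat G)),\qquad b=\|B_*-\widetilde B\|_G^2,$$
so that $\mathrm{Bias}=\frac12\mathbb Eb$.

### C.1 Upper bound

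**Lemma C.1.** *On $\mathcal E$, we have $b+\lambda\|\widetilde B\|_F^2\lesssim\phi(k)$.*

*Proof.* By Lemma E.4, on the spectrum of $\widehat G$,
$$\omega(\mu):=\mu\psi(\mu)^2+\lambda(1-\psi(\mu))^2\lesssim\frac{\mu\lambda^2+\lambda\mu^2}{(\mu+\lambda)^2}\le\min\{\mu,\lambda\}.$$
Thus $\omega(\widehat G)\lesssim G$ and $\omega(\widehat G)\lesssim\lambda I$. Using $G\preceq2\widehat G$ and then splitting $B_*=(B_*-D_k)+D_k$, we get
$$b+\lambda\|\widetilde B\|_F^2\le2\|B_*\|_{\omega(\widehat G)}^2\lesssim\|B_*-D_k\|_G^2+\lambda\|D_k\|_F^2.$$
Both terms are $\mathcal O(\phi(k))$ by (2), (3), and Lemma B.1. ∎

### C.2 Lower bound

**Lemma C.2.** *On $\mathcal E$, we have $b\gtrsim\phi(k)$.*

*Proof.* Lemma C.1 and (2) give $\|\widetilde B\|_F^2\lesssim k^{1-2r}$. For any positive integer $T$ with $Tk\le m$, apply Lemma B.2 to $\widetilde B$ with $\ell=Tk$. By (3),
$$(Tk)^{1-2r}\le C_2\Big(k^{1-2r}+\frac{b+2\,\mathrm{Approx}}{h(Tk)}\Big),$$
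where $C_2$ depends on neither $T$ nor $c_{\rm unsat}$. Fix $T$ with $T^{1-2r}\ge2C_2$. By (2), $Tk\le m$ holds once $c_{\rm unsat}$ is small. Therefore
$$b+2\,\mathrm{Approx}\ge\frac{\phi(Tk)}{2C_2}\gtrsim\phi(k).$$
Theorem B.1 and (1) give $\mathrm{Approx}\lesssim(k/M)^{2r}\phi(k)$. By (2), this term is absorbed when $c_{\rm unsat}$ is small enough. ∎

**Theorem C.1.** $\mathrm{Bias}\asymp\phi(k)$.

*Proof.* Lemma E.3 gives $\mathbb P(\mathcal E^c)\le e^{-M}$, so the two lemmas above give $\mathbb E[b\mathbf 1_{\mathcal E}]\asymp\phi(k)$. For every sample, $\|\psi(\widehat G)\|\le1$, and hence $b\le\|B_*\|^2\operatorname{Tr}G\lesssim1$. The complement therefore contributes $\mathcal O(e^{-M})$, and $e^{-M}\lesssim M^{-\alpha}\le\phi(M)\le\phi(k)$. ∎

## D Variance bound

### D.1 The score covariance

**Lemma D.1.** $\mathbb E[\widehat E^\top\widehat E]\asymp G/(NP)$.

*Proof.* For a random vector $X$, write $\mathbb V(X)=\mathbb E\|X-\mathbb EX\|^2$. Fix $v\in\mathbb R^M$, and for one trajectory $x=(x_0,\dots,x_P)$ put
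$$f(x)=\sum_{p<P}(Sx_{p+1}-B_*Sx_p)\,(v^\top Sx_p).$$
The trajectories are i.i.d. and $\mathbb E\widehat E=0$, so $\mathbb E\|\widehat Ev\|^2=\mathbb V(f(x))/(NP^2)$. Each coordinate of $f$ is a quadratic form. Lemma E.1 therefore gives $\mathbb V(f(x))\asymp\mathbb V(f(z))$, where $z=(x_0,\xi_1,\dots,\xi_P)$ has independent blocks.

Let $w_p=Sz_p$, with covariance $\Omega_p$; thus $\Omega_p=\Omega_\xi$ for $p\ge1$. Then
$$f(z)=\sum_{p<P}(X_p-Y_p),\qquad X_p=w_{p+1}(v^\top w_p),\qquad Y_p=B_*w_p(v^\top w_p).$$
These $2P$ vectors are pairwise uncorrelated. Indeed, the $Y_p$ are independent. Moreover, changing the sign of $w_{p+1}$ preserves the joint law and negates $X_p$, while it fixes every $Y_q$ and every $X_q$ with $q<p$.

Independence and the Gaussian fourth-moment formula give
$$\mathbb V(X_p)=\operatorname{Tr}(\Omega_{p+1})\,v^\top\Omega_pv,\qquad 0\le\mathbb V(Y_p)\le3\|B_*\|^2\operatorname{Tr}(\Omega_p)\,v^\top\Omega_pv.$$
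The traces are of order one by Lemma E.2(c), and $\|B_*\|\lesssim1$ by Lemma B.3. By Lemma E.1(a),
$$\mathbb V(f(z))\asymp v^\top\big(\Omega_0+(P-1)\Omega_\xi\big)v\asymp P\,v^\top Gv.\qquad∎$$

### D.2 Upper and lower bounds

**Theorem D.1.** $\mathrm{Var}\asymp k/(NP)$.

*Proof.* For $X\succ0$, put
$$W(X)=X(X+\lambda I)^{-2}=(X+2\lambda I+\lambda^2X^{-1})^{-1}.$$
Inversion reverses the Loewner order, so the last expression shows that $W(\widehat G)\asymp W(G)$ on $\mathcal E$. By Lemma E.4, on $\mathcal E$,
$$g(\widehat G)\,G\,g(\widehat G)\asymp g(\widehat G)\,\widehat G\,g(\widehat G)\asymp W(\widehat G)\asymp W(G).$$
Write $\mu_j=\mu_j(G)$. Lemmas E.3 and D.1 now give
$$\mathbb E\big[\|\widehat Eg(\widehat G)\|_G^2\mathbf 1_{\mathcal E}\big]\asymp\mathbb E\big[\|\widehat E\|_{W(G)}^2\mathbf 1_{\mathcal E}\big]\asymp\mathbb E\|\widehat E\|_{W(G)}^2\asymp\frac1{NP}\sum_{j=1}^M\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2.$$

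The last sum is of order $k$. For the lower bound, $G\gtrsim h(k)S_{\le k}S_{\le k}^\top$ and Lemma E.2(a) give $\mu_k\gtrsim\lambda$. For the upper bound, $G-G_{>k}$ has rank at most $k$, so $\mu_{k+j}\le\mu_j(G_{>k})$. The sum is thus at most $k+R\operatorname{Tr}G_{>k}\lesssim k$.

On $\mathcal E^c$, use $\|g(\widehat G)\|\le R\le M^\alpha$ and $\|G\|\le\operatorname{Tr}G\lesssim1$. Lemmas E.3 and D.1 give
$$\mathbb E\big[\|\widehat Eg(\widehat G)\|_G^2\mathbf 1_{\mathcal E^c}\big]\lesssim M^{2\alpha}e^{-M/2}\,\mathbb E\|\widehat E\|_F^2\lesssim\frac1{NP}\le\frac k{NP}.\qquad∎$$

## E Auxiliary lemmas

We use three published facts.

**(F1)** For a $p\times q$ standard Gaussian matrix with $p\ge q$, and for $t\ge0$, each of the events $\sigma_{\max}>\sqrt p+\sqrt q+t$ and $\sigma_{\min}<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

**(F2)** If $Y\sim\mathcal N(0,V)$ and $t\ge0$, then $\big|\|Y\|^2-\operatorname{Tr}V\big|\le2\|V\|_F\sqrt t+2\|V\|t$ with probability at least $1-2e^{-t}$ (Laurent & Massart, 2000, Lemma 1).

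**(F3)** There is a set of at most $9^M$ unit vectors $y\in\mathbb R^M$ such that $\|X\|\le2\max_y|y^\top Xy|$ for every symmetric $X$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

**Lemma E.1 (Comparison with independent tokens).** *Let $x=(x_0,\dots,x_P)$ be one trajectory, and let $z=(x_0,\xi_1,\dots,\xi_P)$. Their covariances $\Gamma$ and $\Delta=\operatorname{diag}(\Sigma_0,\Sigma_\xi,\dots,\Sigma_\xi)$ satisfy $\Gamma\asymp\Delta$. Consequently:*

*(a) $H\asymp\Sigma_\xi+P^{-1}\Sigma_0$. In particular, $h_j\asymp h(j)$ and $G\asymp\Omega_\xi+P^{-1}\Omega_0$.*

*(b) The variances of $x^\top Fx$ and $z^\top Fz$ are comparable, uniformly over symmetric matrices $F$.*

*Proof.* The recursion says that $\Delta^{-1/2}z=(I-U)\Delta^{-1/2}x$, where $U$ vanishes outside its first block subdiagonal. The blocks on that subdiagonal are
$$\Sigma_\xi^{-1/2}A_*\Sigma_0^{1/2},\ A_*,\ \dots,\ A_*.$$
The first is diagonal, with entries of order $j^{(\alpha-\theta-2r)/2}\le1$. The others have norm at most $\rho$. Each power $U^q$ is supported on a single block subdiagonal, so $\|U^q\|\lesssim\rho^{q-1}$ for $q\ge1$. Hence both $I-U$ and $(I-U)^{-1}=\sum_{q\ge0}U^q$ have bounded norm, and
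$$\Delta^{-1/2}\Gamma\Delta^{-1/2}=(I-U)^{-1}(I-U)^{-\top}\asymp I.$$

For (a), average the first $P$ diagonal blocks and use $P\ge2$. For (b), the variance of $x^\top Fx$ is $2\operatorname{Tr}(F\Gamma F\Gamma)$. This expression is homogeneous of degree two in $\Gamma$. It is also monotone: if $0\preceq\Gamma\preceq\Gamma'$, then $F\Gamma F\succeq0$ and $F\Gamma'F\succeq0$ give
$$\operatorname{Tr}(F\Gamma F\Gamma)\le\operatorname{Tr}(F\Gamma F\Gamma')\le\operatorname{Tr}(F\Gamma'F\Gamma').\qquad∎$$

**Lemma E.2 (Sketch event).** *Let $K\ge1$ be an integer with $d\ge(K+4)M$, and let $J=\{KM+1,\dots,(K+4)M\}$. With probability at least $1-5e^{-M/32}$, the following hold for all $1\le\ell\le m$, with constants independent of $K$.*

*(a) The $\ell$ singular values of $S_{\le\ell}$ lie in $[1/4,3]$.*

*(b) The $M$ singular values of $S_J$ lie in $[1/2,4]$.*

*(c) $\|G_{>\ell}\|\lesssim h(\ell)$ and $\operatorname{Tr}G_{>\ell}\lesssim\ell h(\ell)$. Also, $\operatorname{Tr}\Omega_0\asymp\operatorname{Tr}\Omega_\xi\asymp\operatorname{Tr}G\asymp1$.*

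*Proof.* Apply (F1) to $\sqrt MS_{\le q}$ with $t=\sqrt{M+q}$, and sum the failure probabilities over $q$. Outside an event of probability at most $2e^{-M/2}$, for all $q\le d$,
$$\|S_{\le q}\|^2\le6(1+q/M),\qquad \|S_{\le q}\|_F^2\le\min\{q,M\}\,\|S_{\le q}\|^2\le12q.\tag{4}$$
This gives the upper bound in (a). The lower bound for $\ell=m$ is (F1) with $t=\sqrt M/4$, and deleting columns preserves it. Part (b) is (F1) for $\sqrt MS_J^\top$ with $t=\sqrt M/2$. The failure probabilities add up to at most $5e^{-M/32}$.

For (c), split the indices $j>\ell$ into blocks $(2^i\ell,2^{i+1}\ell]$, $i\ge0$. On block $i$, (1) gives $h_j\lesssim2^{-i\nu}h(\ell)$. By (4), the corresponding submatrix of $S$ has squared operator norm $\mathcal O(2^i)$ and squared Frobenius norm $\mathcal O(2^i\ell)$. Since $\nu>1$, summing over $i$ proves both bounds on $G_{>\ell}$.

The same summation with weights $j^{-\theta}$ and $j^{-\alpha}$ bounds $\operatorname{Tr}\Omega_0$ and $\operatorname{Tr}\Omega_\xi$ from above, and $\|s_1\|\ge1/4$ bounds them from below. Lemma E.1(a) then gives $\operatorname{Tr}G\asymp1$. ∎

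**Lemma E.3 (Covariance event).** *If $n\ge C_0M$ with $C_0$ large, then $\mathcal E=\{\frac12G\preceq\widehat G\preceq\frac32G\}$ satisfies $\mathbb P(\mathcal E^c)\le e^{-M}$. Moreover, for every $W\succeq0$ that depends only on $S$,*
$$\mathbb E\big[\|\widehat E\|_W^2\mathbf 1_{\mathcal E^c}\big]\le4e^{-M/2}\,\mathbb E\|\widehat E\|_W^2.$$

*Proof.* Fix $v$ with $v^\top Gv=1$. Then $v^\top\widehat Gv$ is the squared norm of the Gaussian vector $(v^\top u_{i,p}/\sqrt{NP})_{i\le N,\,p<P}$. Its covariance $V$ has trace one, so $\|V\|_F^2\le\|V\|$. Lemma E.1 and the independence of the trajectories give
$$\|V\|\lesssim\frac{\max\{v^\top\Omega_0v,\ v^\top\Omega_\xi v\}}{NP}\lesssim\frac1n.$$
The last step uses $\Omega_\xi\lesssim G$ and $\Omega_0\lesssim PG$, together with $\Omega_0\lesssim\Omega_\xi$ when $\theta\ge\alpha$.

For large $C_0$, (F2) with $t=4M$ gives $|v^\top\widehat Gv-1|\le1/4$ except with probability $2e^{-4M}$. Apply this to $v=G^{-1/2}y$ for each $y$ in (F3). We obtain $\|G^{-1/2}\widehat GG^{-1/2}-I\|\le1/2$ except with probability $2\cdot9^Me^{-4M}\le e^{-M}$.

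Each entry $Z$ of $\widehat EW^{1/2}$ is a centered Gaussian quadratic form. After diagonalization, $Z=\sum_ic_i(\eta_i^2-1)$ with independent standard Gaussians $\eta_i$. Therefore
$$\mathbb EZ^4=12\Big(\sum_ic_i^2\Big)^2+48\sum_ic_i^4\le15(\mathbb EZ^2)^2.$$
Cauchy–Schwarz gives $\mathbb E[Z^2\mathbf 1_{\mathcal E^c}]\le4e^{-M/2}\mathbb EZ^2$. Sum over the entries. ∎

**Lemma E.4 (Scalar filters).** *For every sample and every $\mu\in[0,\|\widehat G\|]$, we have $0\le\psi(\mu)\le1$ and $0\le g(\mu)\le R$. On $\mathcal E$ and the sketch event, we also have*
$$\psi(\mu)\lesssim\frac\lambda{\mu+\lambda},\qquad g(\mu)\asymp\frac1{\mu+\lambda}.$$

*Proof.* The safeguard puts each factor $1-\bar\gamma_t\mu$ in $[0,1]$, and $\sum_t\bar\gamma_t\le R$. This proves the first claim. On the two events, $\|\widehat G\|\le\frac32\operatorname{Tr}G\lesssim1$, so $\bar\gamma_t=\gamma_t$ when $c_\gamma$ is small. The stable phase gives $\tau:=\sum_t\gamma_t\in[c_{\rm s}R,R]$. Hence $\psi(\mu)\le e^{-\tau\mu}\le(1+\tau\mu)^{-1}$, and $\mu g(\mu)=1-\psi(\mu)$ yields
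$$\frac\tau{1+\tau\mu}\le g(\mu)\le\min\{R,1/\mu\}.\qquad∎$$
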